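# Competing with Optimal Beam Search Policies via Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for beam-aware training evaluate competing scorers on the learner's own beams, so they do not say whether the beam is used well. We compare instead with the optimal width-$k$ policy, in Hamming cost, on an arbitrary distribution of length-$h$ sequences read incrementally. Existing training criteria can make $\Omega(h)$ errors at width $K$ where width two makes $O(\log K)$, even when they are optimized exactly. We give a polynomial-time beam search of width $k\,h^{o(1)}$, trained on its own trajectories with a log loss. Its cost is within a factor $\mathrm{polylog}(kh)$ of the optimum, plus a term linear in the excess log loss. We also show that step-by-step imitation must lose a nearly logarithmic factor at any width $k\cdot\mathrm{poly}(h)$. For a factor $1+\varepsilon$, the logarithm of the required width is $\varepsilon^{-2}\log k$, up to factors polylogarithmic in $h$.

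## 1 Introduction

A beam matters most when a model must propose labels before it has seen the evidence for them, as in incremental tagging and streaming recognition. Negrinho, Gormley and Gordon [1] cast learning to use a beam as imitation learning. In later experiments, their largest gains were for a supertagger that cannot look ahead [2]. Their analysis leaves two issues open: (1) competing scorers are evaluated on the learner's beams, which may already be hopeless, and (2) the oracle knows the gold output and asks only that the next transition not increase the cost. We ask how close such supervision can come to the best possible use of a beam.

Earlier guarantees answer different questions. Perceptron-style analyses [3, 4, 5] bound mistakes in terms of a margin. The bound of [1], which follows DAgger [6], includes the best surrogate loss attainable on the visited beams. That term can be linear in the sequence length even when a narrow beam is nearly perfect. Zhuo et al. [7] study Bayes optimality under beam search for retrieval, where the scorer sees the whole input from the start. He et al. [8] assume that the optimal prefix leads in likelihood at every depth. Duran-Martin [9] justifies keeping the most probable paths by a one-step criterion. Imitating a better-informed expert is known to fail in general control problems [10]. We know of no distribution-free comparison, in Hamming cost, between a learned beam policy and the optimal one.

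We obtain such a comparison by changing what happens to a hypothesis that does not fit in the beam. It is merged with a hypothesis that agrees with it on a random set of positions, and this set is thinned when the beam is crowded. Each survivor then stands for a set of label sequences, and the scorer learns which set contains the gold prefix. We show that thinning is paid for by the errors of any competing policy, and that our errors are bounded by the amount of thinning.

Several ingredients are classical. Merging paths with a common reduced state is standard in sequence estimation [11]. Comparing strings on sampled coordinates comes from locality-sensitive hashing [12]. Choosing a victim with probability inverse to its weight is the Harmonic rule for weighted caching [13], and comparing with a smaller cache goes back to [14]. Our result for wide beams uses merge-and-reduce, as in [15].

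Our contributions are: a beam search and a training algorithm (Sections 3 and 4), a proof that existing criteria need exponential width (Section 5.1), a guarantee against every width-$k$ policy (Section 5.2), and bounds on what step-by-step imitation can achieve (Sections 5.3 and 5.4).

## 2 Preliminaries

**Incremental Sequence Labeling.** A pair $(x,y)$ is drawn from a distribution $\mathcal D$. The input $x=x_{1:h}$ and the output $y=y_{1:h}\in\Sigma^h$ are sequences over finite alphabets, with $h\ge3$. We assume nothing else about $\mathcal D$. We write $d$ for Hamming distance and $[n]=\{1,\dots,n\}$.

**Policies and Costs.** Let $b_0$ contain the empty string. The *candidates* at step $t$ are the one-label extensions of the elements of $b_{t-1}$. A *policy of width $k$* selects a nonempty set $b_t$ of at most $k$ candidates, using $x_{1:t}$ and private randomness. At step $h$ it selects one candidate, the output $\hat y$. Its cost is $\mathbb E\,d(\hat y,y)$.

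Let $\mathrm{OPT}_k$ be the least cost of any policy of width $k$. This policy knows $\mathcal D$, has unlimited computation, and runs on its own beams. It can be taken to be deterministic.

**Imitation.** The optimal completion cost of $v\in\Sigma^t$ is $c^*(v)=d(v,y_{1:t})$, and $c^*(b)=\min_{v\in b}c^*(v)$. The losses in [1] are functions of the scores and completion costs of the candidates. They are surrogates for the cost increase $c^*(b_t)-c^*(b_{t-1})$. Under each data collection strategy in [1], the supervision at step $t$ therefore involves only $(x_{1:t},y_{1:t})$.

**Definition 1.** A *method* assigns a policy to each $\mathcal D$. It is *prefix-supervised* if, for every $t$, the conditional law of $b_1,\dots,b_t$ given $x_{1:t}$ depends on $\mathcal D$ only through the law of $(x_{1:t},y_{1:t})$.

This covers every instance of the meta-algorithm of [1] in which each step has its own scorer, trained on that step's loss. It also covers methods that know all the prefix laws exactly. It excludes training in which later losses affect earlier decisions, for example through shared parameters.

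## 3 Beam Search with Random Recombination

Fix $k\ge1$ and an integer $T\ge2$. Let

$$\Lambda=\lceil\log_T h\rceil,\qquad D=\lfloor\log_2h\rfloor+1,\qquad K=8k\binom{D+\Lambda}{\Lambda}.$$

A *random level* is a variable $G\in[\Lambda]$ with $\mathbb P(G\ge j)=T^{1-j}$ for $j\in[\Lambda]$. Before the search, each position $i$ receives an independent random level $R_i$, called its *rank*.

**Hypotheses.** A hypothesis at step $t$ has five fields:

- a *path* $v\in\Sigma^t$;
- a *lattice* $L\subseteq\Sigma^t$, the set of prefixes that it stands for;
- a *profile* $a=(a_1,\dots,a_\Lambda)$, with $t\ge a_1\ge\dots\ge a_\Lambda\ge0$;
- a *charge* $W\ge0$;
- a *weight* $w>0$.

Hypotheses with the same profile form a *class*. The *checked positions* of the class are

$$P_t(a)=\{i\le t:\ i>a_{R_i}\}.$$

**Flushing and Merging.** To *flush* a hypothesis at level $g$ during step $t$, set $a_1,\dots,a_g$ to $t$ and add $\sum_{j=1}^gT^j$ to $W$. All positions so far with rank at most $g$ cease to be checked.

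Two hypotheses of one class are *mergeable* if their paths agree on the checked positions. To *merge* them, unite their lattices, add their weights, and keep the path and charge of the one with smaller charge. Ties are broken lexicographically by path.

Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $s(x_{1:t},L,\theta)\in\mathbb R$ be a scoring function with parameters $\theta\in\Theta$.

> **Algorithm 1.** Start with one hypothesis, with empty path, a lattice containing only that path, $a=0$ and $W=0$. For $t=1,\dots,h$:
>
> 1. *Expand.* Replace each hypothesis by $|\Sigma|$ candidates, appending one label to its path and to every string of its lattice. Give each candidate the weight $w=\exp s(x_{1:t},L,\theta)$.
> 2. *Output.* If $t=h$, draw a candidate with probability proportional to $w$ and return its path.
> 3. *Align.* Flush each hypothesis that has $a_1>t^-$ at level $\max\{j:a_j>t^-\}$. Then merge all mergeable hypotheses.
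> 4. *Thin.* Visit the profiles in increasing lexicographic order. While the current class has more than $8k$ members, perform a *tick*: choose a member with probability proportional to $1/w$, flush it at a fresh random level, and merge it if possible.

**Width and Time.** The beam consists of the paths of the hypotheses. Lemma 1 shows that Algorithm 1 is a policy of width $K$. The lattices are stored in one acyclic graph with at most $hK|\Sigma|$ edges. The search makes at most $hK|\Sigma|$ calls to the scorer, and its remaining expected time is polynomial in $h$, $k$ and $|\Sigma|$.

## 4 Learning Algorithm

### 4.1 Surrogate Loss

The lattices always partition $\Sigma^t$. Exactly one hypothesis therefore contains $y_{1:t}$, and we call it the *target*. Let $q_t^\theta$ be the softmax of the scores over the candidates at step $t$. The loss on an example is

$$\ell(\theta)=-\sum_{t=1}^h\ln q_t^\theta(\text{target candidate at step }t).$$

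This is the *log loss (neighbors)* of [1], with the target in place of the lowest-cost candidate. It is convex in the scores.

For a candidate $u$ with lattice $L$, let $p_t(u)=\mathbb P(y_{1:t}\in L\mid x_{1:t})$. When the search is run with $\theta'$, the excess log loss of $\theta$ is

$$\Delta(\theta,\theta')=\mathbb E\sum_{t=1}^h\mathrm{KL}(p_t\,\|\,q_t^\theta).$$

The *Bayes scorer* $\ln\mathbb P(y_{1:t}\in L\mid x_{1:t})$ has zero excess loss for every $\theta'$. If some lattices have probability zero, it is approached by adding a vanishing constant inside the logarithm. For a hidden Markov model, it is computed by carrying one forward vector per hypothesis and adding vectors at merges.

### 4.2 Data Collection Strategy

We use the *continue* strategy of [1]. In round $n$, draw an example and run Algorithm 1 to the end with parameters $\theta_n$. Holding the visited lattices fixed, pass the loss $\ell_n$ to an online learner, which returns $\theta_{n+1}$. The gold labels select the targets but never steer the search.

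## 5 Theoretical Guarantees

Theorem 1 shows why the existing criteria must be changed. Theorem 2 is our main result. Theorems 3 and 4 describe the limits of prefix supervision. The proofs are in Appendices A–D.

### 5.1 Existing Criteria Need Exponential Width

Consider three rules of width $K$, each computed exactly from $\mathcal D$ and $x_{1:t}$:

1. Keep the candidates most likely to equal $y_{1:t}$.
2. Keep the candidates most likely to have the lowest completion cost.
3. Keep a set that minimizes the expected cost increase.

The first is ordinary beam search with a perfect model. The second is the population solution of *log loss (neighbors)* with *continue*. The third minimizes the quantity that the surrogates of [1] stand for.

**Theorem 1.** *Let $K\ge2$, $n=\lceil\log_2K\rceil$ and $h>n+1$. There is a distribution with binary labels on which $\mathrm{OPT}_2\le n$, while each of the three rules has cost at least $(h-n-1)/3$ at width $K$.*

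The rules spend the whole beam on an ambiguity worth a few errors, and no single later step justifies freeing a slot.

### 5.2 A Guarantee Against Every Policy of Width $k$

Let $c(\theta)$ be the cost of Algorithm 1 with parameters $\theta$.

**Theorem 2.** *For every $\mathcal D$, every $\theta$ and every $\delta\in(0,1]$,*

$$c(\theta)\le\rho\,\bigl(\mathrm{OPT}_k+h\,\Delta(\theta,\theta)\bigr)+2\delta,\qquad \rho=64\,TD\Lambda^3\ln\frac{2K\Lambda h^3}{\delta}.$$

*In particular:*

- *$T=2$ gives $K\le32kh^2$ and $\rho=O(\log^4h\,\log(kh/\delta))$;*
- *$T=\lceil\log_2h\rceil$ gives $K=k\,h^{o(1)}$ and $\rho=O(\log^5h\,\log(kh/\delta))$.*

Neither $K$ nor $\rho$ depends on the alphabets. Since the excess loss is measured on the learner's own trajectories, a no-regret learner controls it as in [1, 6].

**Corollary 1.** *Suppose a deterministic online learner chooses $\theta_1,\dots,\theta_m$ with average regret at most $\gamma_m$ on $\ell_1,\dots,\ell_m$. Let $\epsilon_m=\inf_{\theta\in\Theta}\frac1m\sum_n\mathbb E\,\Delta(\theta,\theta_n)$. Then*

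$$\frac1m\sum_{n=1}^m\mathbb E\,c(\theta_n)\le\rho\,\bigl(\mathrm{OPT}_k+h(\epsilon_m+\gamma_m)\bigr)+2\delta .$$

For scores linear in $\theta$, with bounded features and a compact convex $\Theta$, online gradient descent gives $\gamma_m=O(m^{-1/2})$ [17]. The term $\epsilon_m$ measures only how well the class predicts conditional probabilities. It is zero whenever the class contains the Bayes scorer, whatever beams the learner visits.

### 5.3 A Nearly Logarithmic Factor Is Necessary

With the Bayes scorer, Algorithm 1 is prefix-supervised. No such method can replace $\rho$ by a constant at comparable width, even when the labels are noise-free.

**Theorem 3.** *For infinitely many $h$ there is a $k\le2^{(\log_2h)^4}$ with the following property. For every prefix-supervised method of width at most $k\,h^{\log_2h}$, there is a distribution with binary labels, determined by the full input, on which*

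$$\mathrm{OPT}_k=O\!\left(\frac{h(\log\log h)^2}{\log h}\right)$$

*and the method has cost at least $h/1500$.*

### 5.4 Near-Optimal Cost with Wider Beams

A quasi-polynomial width removes the logarithmic factors. The method in part (a) uses the exact prefix laws, and we do not claim that it is efficient.

**Theorem 4.**

*(a) For $\varepsilon,\delta\in(0,1]$ there is a prefix-supervised method whose cost is at most $(1+\varepsilon)\mathrm{OPT}_k+\delta$ on every $\mathcal D$, and whose width is*

$$\exp\bigl(O(\varepsilon^{-2}\log^4h\,\log(kh/\delta))\bigr).$$

*(b) There is a constant $c_0>0$ such that the following holds for every small enough $\varepsilon$ and every power of two $k\ge2$. For some $h=\Theta(\varepsilon^{-2}\log k)$, every prefix-supervised method of width at most $k^{c_0/\varepsilon^2}$ has, on some distribution, cost at least*

$$\mathrm{OPT}_k+\varepsilon(h-1)/2\ge(1+\varepsilon)\mathrm{OPT}_k.$$

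## 6 Conclusion

Step-by-step supervision suffices to compete with the optimal beam policy on every distribution. With random recombination, a nearly linear increase in width gives a polylogarithmic factor in Hamming cost, whereas the existing criteria need exponential width. The guarantee is asymptotic, and we have not evaluated the algorithm empirically. The powers of the logarithm in Theorems 2 and 3 do not match. We also do not know whether width $\mathrm{poly}(k,h)$ allows a constant factor.

## References

[1] R. Negrinho, M. Gormley, G. Gordon. Learning beam search policies via imitation learning. *NeurIPS*, 2018.

[2] R. Negrinho, M. Gormley, G. Gordon. An empirical investigation of beam-aware training in supertagging. arXiv:2010.04980, 2020.

[3] M. Collins, B. Roark. Incremental parsing with the perceptron algorithm. *ACL*, 2004.

[4] H. Daumé III, D. Marcu. Learning as search optimization: Approximate large margin methods for structured prediction. *ICML*, 2005.

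[5] Y. Xu, A. Fern. On learning linear ranking functions for beam search. *ICML*, 2007.

[6] S. Ross, G. Gordon, D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[7] J. Zhuo, Z. Xu, W. Dai, H. Zhu, H. Li, J. Xu, K. Gai. Learning optimal tree models under beam search. *ICML*, 2020.

[8] Q. He, Y. Huang, Y. Cheng, Y. Chen, Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.

[9] G. Duran-Martin. A predictive view on streaming hidden Markov models. arXiv:2604.09208, 2026.

[10] L. Weihs et al. Bridging the imitation gap by adaptive insubordination. *NeurIPS*, 2021.

[11] M. V. Eyuboğlu, S. Qureshi. Reduced-state sequence estimation with set partitioning and decision feedback. *IEEE Transactions on Communications*, 1988.

[12] P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

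[13] P. Raghavan, M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 1994.

[14] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

[15] S. Har-Peled, S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.

[16] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

## A Failure of the Existing Criteria

*Proof of Theorem 1.* Let $y_{1:n}$ be uniform on a set $S$ of $K$ binary strings. Let all later labels equal one independent bit $Z$, with $\mathbb P(Z=1)=1/3$. The inputs are blank except for $x_h=y$.

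A width-two policy can start with $0^n$, keep both constant continuations, and choose between them at the end. Hence $\mathrm{OPT}_2\le n$.

Through step $n$, at most $K$ prefixes have positive probability, and each rule keeps them all. Thus $b_n=S$.

Let $n<t<h$ and suppose $b_{t-1}=\{z0^{t-1-n}:z\in S\}$. The unique lowest-cost candidate is $y_{1:n}0^{t-1-n}Z$. A candidate ending in 0 is lowest with probability $2/(3K)$, and equals $y_{1:t}$ with the same probability. For a candidate ending in 1, these probabilities are $1/(3K)$ and at most $1/(3K)$. The first two rules therefore keep the candidates ending in 0.

The third rule must drop at least $K$ candidates, and dropping the lowest one increases the cost by at least 1. Dropping exactly those ending in 1 gives expected increase $1/3$. Every other choice gives more.

By induction, all three rules output 0 at positions $n+1,\dots,h-1$. These labels are all wrong with probability $1/3$. ∎

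## B Guarantees for Random Recombination

Fix $\theta$, and write $q_t=q_t^\theta$, $\Delta=\Delta(\theta,\theta)$ and $\lambda=\ln(2K\Lambda h^3/\delta)\ge1$. Fix a deterministic optimal policy of width $k$, with beams $C_t$ and output $y^\circ$. Then $C_t$ is a function of $x_{1:t}$, and $y^\circ_{1:t}\in C_t$.

We give each pair $(t,a)$ its own independent stream of random numbers for its ticks. This does not change the law of the search. The ranks and streams are independent of $(x,y)$. Consequently, given $x_{1:t}$, the ranks, and the search up to the expansion at step $t$, the target candidate has law $p_t$.

### B.1 Basic Properties

**Lemma 1.** *The lattices partition $\Sigma^t$. Every string in a lattice agrees with its hypothesis's path on the checked positions. After each step $t<h$ there are at most $K$ hypotheses. For each candidate at step $t$, the expected number of ticks in that step that hit the hypothesis containing it is at most $h$.*

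*Proof.* Expansion and merging preserve the first two claims. Flushing only shrinks the checked set.

Let $B_t=\{t,t^-,(t^-)^-,\dots,0\}$, which has at most $D+1$ elements. The elements of $B_{t-1}$ that are at most $t^-$ belong to $B_t$. Alignment replaces all larger profile entries by $t$. By induction, profiles after alignment are nonincreasing sequences in $B_t$. There are at most $\binom{D+\Lambda}{\Lambda}$ of these.

A flush never decreases a profile entry, so it never adds a member to a class that has already been visited. Each class therefore ends the step with at most $8k$ members.

A tick of level $\Lambda$ moves its hypothesis to the class $(t,\dots,t)$. This class has no checked positions, so it has at most one member and is never ticked. Each tick has level $\Lambda$ with probability $T^{1-\Lambda}\ge1/h$, which proves the last claim. ∎

The next lemma is a standard Hellinger change of measure. See [16] for related uses in imitation learning.

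**Lemma 2.** *If $0\le f\le h$, then*

$$\mathbb E_pf\le2\,\mathbb E_qf+2h\,\mathrm{KL}(p\|q),\qquad \mathbb E_qf\le2\,\mathbb E_pf+2h\,\mathrm{KL}(p\|q).$$

*Proof.* Let $H^2=\sum_u(\sqrt{p(u)}-\sqrt{q(u)})^2$. The triangle inequality in $\ell_2$ gives $|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}|\le\sqrt h\,H$. Jensen's inequality gives

$$\mathrm{KL}(p\|q)\ge-2\ln\sum_u\sqrt{p(u)q(u)}\ge H^2.$$

Now use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. ∎

### B.2 Ticks Are Paid for by the Competitor's Errors

Let $N$ be the total number of ticks that hit the target.

**Lemma 3.** $\mathbb EN\le2\Lambda\,\mathrm{OPT}_k+5h\Delta$.

*Proof.* Call a hypothesis at step $t$ *covered* if its path agrees with some element of $C_t$ on its checked positions. At the time of a tick, the members of a class have distinct restrictions to these positions. At most $k$ of them are therefore covered.

Condition on $x_{1:t}$, the ranks, and the search through the expansion at step $t<h$. For a candidate $u$, let $f(u)$ be the expected number of ticks in this step that hit the hypothesis containing $u$. Let $f'(u)$ count only the ticks at which this hypothesis is covered just before the flush. By Lemma 1, $0\le f'\le f\le h$.

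Weights add at merges, so the $q_t$-mass of a hypothesis is proportional to its weight. In a tick, its mass times its probability of being chosen is thus the same for all members of the class. There are more than $8k$ members. Summing over ticks gives

$$\mathbb E_{q_t}f'\le\tfrac18\,\mathbb E_{q_t}f.$$

Write $\kappa_t=\mathrm{KL}(p_t\|q_t)$. Two applications of Lemma 2 give

$$\mathbb E_{p_t}f'\le\tfrac14\mathbb E_{q_t}f+2h\kappa_t\le\tfrac12\mathbb E_{p_t}f+\tfrac52h\kappa_t .$$

Hence $\mathbb E_{p_t}f\le2\,\mathbb E_{p_t}(f-f')+5h\kappa_t$. Let $N'$ count the ticks that hit an uncovered target. Summing over $t$ yields

$$\mathbb EN\le2\,\mathbb EN'+5h\Delta .$$

The target's path agrees with $y$ on its checked positions. If the target is uncovered, some checked position $i$ must therefore have $y_i^\circ\ne y_i$.

Condition on $x$, $y$ and the ranks, and fix such an error position $i$. Each level is drawn after the member is chosen. Thus every tick that hits the target at step $i$ or later has level at least $R_i$ with conditional probability $T^{1-R_i}$. After the first such tick, $i$ is never again checked for the target. The expected number of ticks that hit the target while $i$ is checked is therefore at most $T^{R_i-1}$.

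The ranks are independent of $(y^\circ,y)$, and

$$\mathbb E\,T^{R_i-1}\le\sum_{j=1}^\Lambda T^{1-j}T^{j-1}=\Lambda.$$

So $\mathbb EN'\le\Lambda\,\mathrm{OPT}_k$. ∎

Let $V$ and $W^*$ be the path and charge of the target at step $h$.

**Lemma 4.** $\mathbb EW^*\le TD\Lambda\,\mathbb EN$.

*Proof.* Let $N_j$ count the flushes of level at least $j$ applied to the target. Merging preserves the target's profile and cannot raise its charge. Hence $W^*\le\sum_jT^jN_j$. Also, the target's entry $a_j$ is the step of the latest such flush, or 0 if there has been none.

An alignment flush of level at least $j$ at step $t$ requires $t^-<a_j<t$. So it follows an earlier flush of level at least $j$, and the 2-adic valuation of $t$ exceeds that of $a_j$. These valuations lie in $\{0,\dots,D-1\}$. The sequence of flushes counted by $N_j$ therefore begins with a tick and never has $D$ consecutive alignments.

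It follows that $N_j$ is at most $D$ times the number of ticks of level at least $j$ that hit the target. Thus $\mathbb EN_j\le DT^{1-j}\,\mathbb EN$. Summing over $j$ proves the lemma. ∎

### B.3 Errors Are Bounded by the Charge

The path $V$ agrees with $y$ on a random set of positions, but $V$ was selected using that same set. We handle this dependence one rank at a time.

**Lemma 5.** *Fix $x$, $y$ and all streams. With probability at least $1-\delta/h$ over the ranks,*

$$d(V,y)\le6\Lambda\lambda W^*.$$

*Proof.* **Independence.** Fix $j<\Lambda$ and $0\le\alpha<\beta\le h$. Let $\mathcal H(j,\alpha,\beta)$ be the set of paths of those candidates at step $\beta$ that have $a_j\le\alpha$ just after expansion. We claim that this set is determined by

$$R_1,\dots,R_\alpha\quad\text{and}\quad\min(R_i,j)\ \text{ for }\alpha<i\le\beta. \tag{1}$$

The search through step $\alpha$ uses only $R_1,\dots,R_\alpha$. Afterwards, consider the classes with $a_j\le\alpha$. Profile entries never decrease, so no hypothesis enters these classes from the others. Each score depends only on the input and the candidate's own lattice. Alignment depends only on the hypothesis's profile. Merges and ticks use only the members, checked positions and stream of one class.

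In these classes, a position $i>\alpha$ with $R_i\ge j$ is checked whatever its exact rank, because $a_{R_i}\le a_j\le\alpha$. All other relevant ranks are given by (1). The claim follows by induction on the steps.

**Concentration.** Condition on (1). For the positions $i\in(\alpha,\beta]$ with $R_i\ge j$, the events $R_i\ge j+1$ are independent and have probability $1/T$.

Suppose a path in $\mathcal H(j,\alpha,\beta)$ has $e$ errors of rank at least $j$ in $(\alpha,\beta]$. The number $e'$ of these with rank at least $j+1$ is binomial with mean $\mu=e/T$. By the Chernoff bound, with probability at least $1-\exp(-\lambda)$,

$$e'\ge\mu-\sqrt{2\mu\lambda}\ge\Bigl(1-\frac1{2\Lambda}\Bigr)\frac eT-\Lambda\lambda. \tag{2}$$

The candidates at one step have at most $2K$ distinct error sets, since an error set is determined by the parent and one bit.

The number of positions of rank $\Lambda$ is binomial with mean at most $T$. Its exponential moment is at most $\exp(2T)$. So it is at most $2T+\lambda$ with probability at least $1-\exp(-\lambda)$.

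This event and all instances of (2) make at most $2K\Lambda h^2$ events. They hold together with probability at least $1-\delta/h$. Assume that they do.

**Combining the ranks.** Trace the final target backwards through expansions. At each merge, follow the hypothesis whose path and charge were kept. Let $n_j$ count the flushes of level at least $j$ along this lineage. Then $W^*=\sum_jT^jn_j$.

Let $a$ be the final profile, and let $e_j$ count the errors of $V$ with rank at least $j$. No error position is checked. An error at $i$ with $R_i\ge j$ therefore satisfies $i\le a_{R_i}\le a_j$.

The steps of the $n_j$ flushes divide $(0,a_j]$ into at most $n_j$ nonempty intervals $(\alpha,\beta]$. For each of them, the lineage's candidate at step $\beta$ had $j$th profile entry $\alpha$. Thus, for $j<\Lambda$, we have $V_{1:\beta}\in\mathcal H(j,\alpha,\beta)$. Summing (2) over these intervals and multiplying by $T^j$ gives

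$$\Bigl(1-\frac1{2\Lambda}\Bigr)T^{j-1}e_j\le T^je_{j+1}+\Lambda\lambda\,T^jn_j\qquad(j<\Lambda).$$

At the top rank, $e_\Lambda\le2T+\lambda$, and $e_\Lambda=0$ if $n_\Lambda=0$. So $T^{\Lambda-1}e_\Lambda\le3\lambda T^\Lambda n_\Lambda$.

Since $(1-\frac1{2\Lambda})^{\Lambda-1}\ge\frac12$, chaining these inequalities gives $\frac12e_1\le3\Lambda\lambda W^*$. Finally, $e_1=d(V,y)$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Since $d\le h$, Lemmas 3–5 give

$$\mathbb E\,d(V,y)\le6TD\Lambda^2\lambda\,(2\Lambda\,\mathrm{OPT}_k+5h\Delta)+\delta. \tag{3}$$

The algorithm does not know the target, so we must also account for the final draw. Let $y'$ be an independent copy of $y$ given $x$. Since $y^\circ$ is a function of $x$, the triangle inequality gives $\mathbb E\,d(y,y')\le2\,\mathrm{OPT}_k$.

For a final candidate $u$ with path $v$, let $f(u)=\mathbb E[d(v,y')\mid x]$. Then

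$$c(\theta)=\mathbb E\,\mathbb E_{q_h}f,\qquad \mathbb E\,\mathbb E_{p_h}f=\mathbb E\,d(V,y')\le\mathbb E\,d(V,y)+2\,\mathrm{OPT}_k.$$

Lemma 2 and (3) now give

$$c(\theta)\le(24TD\Lambda^3\lambda+4)\,\mathrm{OPT}_k+(60TD\Lambda^2\lambda+2)\,h\Delta+2\delta,$$

which implies the stated bound.

For $T=2$, use $\binom{D+\Lambda}{\Lambda}\le2^{D+\Lambda}\le4h^2$. For $T=\lceil\log_2h\rceil$, we have $\Lambda=\Theta(\log h/\log\log h)$, and so $\binom{D+\Lambda}{\Lambda}\le(e(1+D/\Lambda))^\Lambda=h^{o(1)}$. In both cases $\lambda=O(\log(kh/\delta))$. ∎

*Proof of Corollary 1.* The iterate $\theta_n$ is fixed before the $n$th example and its search randomness are drawn. For each fixed $\theta$, it follows that

$$\mathbb E[\ell_n(\theta_n)-\ell_n(\theta)]=\mathbb E[\Delta(\theta_n,\theta_n)-\Delta(\theta,\theta_n)].$$

The regret bound gives $\frac1m\sum_n\mathbb E\,\Delta(\theta_n,\theta_n)\le\epsilon_m+\gamma_m$. Apply Theorem 2 to each $\theta_n$ and average. ∎

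## C Lower Bound for Prefix Supervision

We prove Theorem 3. The labels form long threads of related bits. A policy that knows the threads can save width by ignoring a few of them throughout. A prefix-supervised method learns the threads too late to do this, and it pays for the saving again at each time scale.

### C.1 Construction

Let $r$ be a large integer, and set

$$B=r^2,\qquad M=r^r,\qquad h=BM+1,\qquad g=\lceil r(\log_2r+9)\rceil,\qquad k=2^{(B-g)r^2}.$$

For large $r$ we have $g<B$, $\log_2k\le(\log_2h)^4$ and $h^{\log_2h}\le2^{r^3}$. It suffices to treat widths $K\le k\,2^{r^3}$.

The output consists of independent uniform *words* $Z_0,\dots,Z_{M-1}\in\{0,1\}^B$, followed by the label 0. The distribution is indexed by permutations $\pi_1,\dots,\pi_{M-1}$ of $[B]$. *Link $n$* is the pair $(\pi_n,A_n)$, where

$$A_n(c)=Z_{n-1}(c)\oplus Z_n(\pi_n(c)).$$

Its *level* is the largest $\ell$ such that $r^\ell$ divides $n$. A link $n$ of level $\ell$ is revealed by the input at the first step of word $n+r^{\ell+1}$, if that word exists. The last input reveals $y$. The inputs contain nothing else.

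Joining coordinate $c$ of word $n-1$ to coordinate $\pi_n(c)$ of word $n$ divides the positions of the words into $B$ *threads*. Each thread has one position in each word.

**A good policy of width $k$.** During word $t$, at most $r-1$ links $n\le t$ of each of the $r$ levels are unrevealed. Words $0,\dots,t$ therefore form at most $r^2$ runs connected by revealed links.

Predict 0 on $g$ fixed threads. On the other threads, keep every labeling consistent with the revealed links. Such a labeling has one free bit per thread and run, so there are at most $k$ of them. Each extends a labeling kept at the previous step. At the end, select the one that is correct on these threads. Hence

$$\mathrm{OPT}_k\le gM=O(h\log r/r)=O\bigl(h(\log\log h)^2/\log h\bigr).$$

**Random permutations.** Now draw the permutations independently and uniformly, and run the given method. For fixed permutations, $(Z_0,A_1,\dots,A_{M-1})$ is a bijective image of the words. The links are therefore independent and uniform.

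The prefix law at the end of word $t$ depends only on the permutations revealed so far. By Definition 1, the beam at that time and the revealed links are jointly independent of the unrevealed links.

### C.2 Every Path in the Beam Fails Many Tests

Fix a word index $t$ with $M/r\le t<M$. Call a link $n$ of level $\ell\le r-2$ *testable at $t$* if

$$t-r^{\ell+1}<n\le t-2r^\ell.$$

This window contains $r-2$ multiples of $r^\ell$, of which at most one has a higher level. So the number $M_t$ of testable links satisfies $r^2-4r\le M_t\le r^2$.

A testable link is unrevealed. Its two adjacent blocks of words are $I=[n-r^\ell,n)$ and $J=[n,n+r^\ell)$. All links inside $I$ and inside $J$ have level below $\ell$ and are already revealed.

Let $v$ be a path through word $t$. Using the links inside $I$, each word of $v$ in $I$ gives a guess for $Z_{n-1}(c)$. The guess is correct exactly when the corresponding label of $v$ is correct. Let $\alpha(c)$ be the fraction of these guesses that equal 1. Define $\beta(c)$ in the same way for $Z_n(c)$, using $J$. Put

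$$S=\{c:\alpha(c)\in[\tfrac13,\tfrac23]\},\qquad S'=\{c:\beta(c)\in[\tfrac16,\tfrac56]\}.$$

The path *passes test $(n,c)$* if $|S'|\le B/2$ and one of the following holds:

- $c\in S$ and $\pi_n(c)\in S'$;
- $c\notin S$ and $A_n(c)=\mathbf 1[\alpha(c)>\frac12]\oplus\mathbf 1[\beta(\pi_n(c))>\frac12]$.

Condition on the beam and the revealed links, and fix $v$ in the beam. This fixes $\alpha$, $\beta$, $S$ and $S'$ for every testable link. A uniform permutation sends $i$ specified points into a set of size at most $B/2$ with probability at most $2^{-i}$. Given the permutation, the bits of $A_n$ are independent and uniform. Any $i$ specified tests therefore all pass with probability at most $2^{-i}$.

By a union bound, the probability that some path in the beam fails at most $rB$ tests is at most

$$K\binom{M_tB}{rB}2^{-(M_tB-rB)}.$$

The base-two logarithm of this quantity is at most

$$(B-g)r^2+r^3+rB\log_2(er)-(r^2-4r)B+rB=-gr^2+r^3\bigl(6+\log_2(er)\bigr)\le-r^3. \tag{4}$$

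### C.3 An Accurate Output Usually Fails Few Tests

Let $E=d(\hat y,y)$. A *block* is an interval of words of the form $[ir^\ell,(i+1)r^\ell)$. The blocks form an $r$-ary tree. For a block $I$, let $f_I\in[0,1]^B$ list the error rates of $\hat y$ on the threads within $I$. If $I$ has parent $P$, put $Q_I=\|f_I-f_P\|_2^2$.

Each $f_P$ is the average of its children's vectors. Hence

$$\sum_{I\text{ child of }P}|I|\,Q_I=\sum_{I\text{ child of }P}|I|\,\|f_I\|_2^2-|P|\,\|f_P\|_2^2.$$

Summing over $P$ telescopes to

$$\sum_I|I|\,Q_I\le E. \tag{5}$$

Call $P$ *heavy* if the average entry of $f_P$ exceeds $1/24$. Call $t$ *spoiled* if it lies in a heavy block $P$ or among the $|P|$ words following it. It suffices to consider maximal heavy blocks. These are disjoint and have total length at most $24E/B$. So at most $48E/B$ indices are spoiled.

Let $t$ be unspoiled, and let $n$ be testable at $t$. Its adjacent blocks $I$ and $J$ have a common parent $P$. Since $n\in P$ and $n\le t<n+|P|$, the block $P$ is not heavy. We claim that $\hat y$ fails at most $576(Q_I+Q_J)$ of the tests of link $n$.

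On each thread, $\alpha$ equals $f_I$ or $1-f_I$, according to whether the bit being guessed is 0 or 1. The same holds for $\beta$ and $f_J$. There are two cases.

- Suppose $|S'|>B/2$. The average entry of $f_J$ then exceeds $1/12$. So $Q_J\ge B/576$ by Cauchy–Schwarz, and the claim holds.
- Suppose $|S'|\le B/2$, and consider a thread on which $|f_I-f_J|<1/6$. If $f_I\in[\frac13,\frac23]$, then $f_J\in[\frac16,\frac56]$ and the test passes. Otherwise $f_I$ and $f_J$ lie strictly on the same side of $\frac12$. The two majority guesses are then both right or both wrong, and again the test passes. So at most $36\|f_I-f_J\|_2^2\le72(Q_I+Q_J)$ tests fail.

This proves the claim. Let $F_t$ be the sum of $576(Q_I+Q_J)$ over the links testable at $t$. A link of level $\ell$ is testable for at most $r^{\ell+1}=r|I|$ indices, and each block is adjacent to at most two links. By (5),

$$\sum_tF_t\le1152\,rE.$$

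Thus $F_t>rB$ for at most $1152E/B$ indices.

For all but $1200E/B$ indices $t\in[M/r,M)$, the output therefore fails at most $rB$ tests. Its prefix belongs to the beam at every step. Taking expectations and using (4),

$$M\Bigl(1-\frac1r\Bigr)-\frac{1200\,\mathbb EE}{B}\le M\,2^{-r^3}.$$

For large $r$, this gives $\mathbb EE\ge h/1500$. The same bound holds for some fixed choice of the permutations. ∎

## D Wider Beams

### D.1 Proof of Theorem 4(a)

Let $D=\lfloor\log_2h\rfloor+1$, $\beta=\varepsilon/(10D)$ and $\eta=\delta/(2Dkh)$. A *dyadic block* is an interval $I=(t-2^\ell,t]\subseteq[h]$ such that $2^\ell$ divides $t$.

**The method.** At step $t$ we construct a set $S_I\subseteq\Sigma^I$ for each dyadic block $I$ ending at $t$, shortest first. The available strings are $U_I=\Sigma$ if $|I|=1$. Otherwise they are $U_I=S_{I'}\times S_{I''}$, where $I'$ and $I''$ are the halves of $I$.

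Let $\mu$ be the law of $y_I$ given $x_{1:t}$. Call a probability distribution $\nu$ *admissible* if $\nu\le\mu/\eta$ pointwise. Define

$$\|\nu-\nu'\|=\max_{i\in I,\ \sigma\in\Sigma}|\nu(y_i=\sigma)-\nu'(y_i=\sigma)|.$$

Choose a maximal family $\mathcal N$ of admissible distributions at pairwise distance greater than $\beta$. For each $\nu\in\mathcal N$, put in $S_I$ one minimizer over $U_I$ of

$$c_\nu(v)=\mathbb E_\nu\,d(v,y_I).$$

The beam $b_t$ is the product of the sets $S_I$ over the at most $D$ blocks in the binary decomposition of $(0,t]$. By construction, its elements extend elements of $b_{t-1}$. At step $h$, return the element of this product with least expected cost given $x$. The method is prefix-supervised.

**Width.** We use the inequality of [18]: an empirical distribution function based on $m$ independent samples deviates from the true one by more than $z$ somewhere with probability at most $2\exp(-2mz^2)$.

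Order $\Sigma$, and take $z=\beta/4$ and $m=\lceil8\beta^{-2}\ln(4h)\rceil$. By a union bound over positions, the empirical law of $m$ samples from $\nu$ is within distance $\beta/2$ of $\nu$ with probability at least $1/2$.

These events are disjoint for distinct $\nu\in\mathcal N$, and each has probability at least $\eta^m/2$ under $\mu^{\otimes m}$. So $|\mathcal N|\le2\eta^{-m}$. The width is at most $(2\eta^{-m})^D$, which gives the stated bound.

**Cost.** Let $\nu$ be admissible. Choose $\nu'\in\mathcal N$ within distance $\beta$ of it, and let $v'\in S_I$ be the minimizer for $\nu'$. For every $v\in U_I$,

$$c_\nu(v')-c_\nu(v)\le2\beta\,d(v,v')\le2\beta\bigl(c_\nu(v)+c_\nu(v')\bigr).$$

Since $\beta\le1/10$, this gives

$$c_\nu(v')\le(1+5\beta)\,c_\nu(v). \tag{6}$$

Let $y^\circ$ be the output of a deterministic optimal policy of width $k$. For each dyadic block $I$ ending at $t$, we define $V_I\in S_I$ as a function of $(x_{1:t},y^\circ_{1:t})$. Start with $v=y_t^\circ$ if $|I|=1$, and with $v=(V_{I'},V_{I''})$ otherwise. In both cases $v\in U_I$, and $v$ is a function of $(x_{1:t},y^\circ_{1:t})$.

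Given $x_{1:t}$, the prefix $y^\circ_{1:t}$ takes at most $k$ values. On a value of conditional probability at least $\eta$, the conditional law of $y_I$ is admissible, and we let $V_I$ be the string $v'$ in (6). The other values have total probability at most $k\eta$, and on them we choose any fixed element of $S_I$. Then

$$\mathbb E\,d(V_I,y_I)\le(1+5\beta)\,\mathbb E\,d(v,y_I)+k\eta|I|.$$

There are $D$ block lengths. The concatenation of the $V_I$ over the decomposition of $(0,h]$ therefore has expected cost at most

$$(1+5\beta)^D(\mathrm{OPT}_k+Dk\eta h)\le(1+\varepsilon)\mathrm{OPT}_k+\delta.$$

This concatenation is a function of $x$ and belongs to the final product. The method's output is at least as good. ∎

### D.2 Proof of Theorem 4(b)

Let $k=2^g$. Let $B$ be the largest odd integer at most $1/(12\varepsilon^2)$, and put $n=gB$ and $h=n+1$.

The first $n$ labels are independent uniform signs, in groups $y^{(1)},\dots,y^{(g)}$ of length $B$. The last label is constant. The distribution is indexed by $z\in\{\pm1\}^n$. All inputs are blank except the last, which lists

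$$\sigma_j=\operatorname{sign}\langle z^{(j)},y^{(j)}\rangle,\qquad j\in[g].$$

By symmetry, $\mathbb E[y^{(j)}\mid x]=a\,\sigma_jz^{(j)}$, where $a=\mathbb E|X|/B$ and $X$ is a sum of $B$ uniform signs. Hölder's inequality gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{B/3},$$

so $a\ge2\varepsilon$. Given $x$, a path $v$ has expected cost

$$\frac n2-\frac a2\sum_{j=1}^g\sigma_j\langle v^{(j)},z^{(j)}\rangle$$

on the first $n$ positions. A policy that keeps the $k$ paths $(\pm z^{(1)},\dots,\pm z^{(g)})$ shows that $\mathrm{OPT}_k\le(1-a)n/2$.

Now draw $z$ uniformly. The prefix law at step $n$ does not depend on $z$, so the beam $b_n$ of a prefix-supervised method is independent of $z$. For fixed $v$ and $\sigma$, the displayed sum is a sum of $n$ independent uniform signs. If the width is $K$, the subgaussian maximal inequality gives

$$\mathbb E\max_{v\in b_n,\ \sigma\in\{\pm1\}^g}\ \sum_j\sigma_j\langle v^{(j)},z^{(j)}\rangle\le\sqrt{2n\ln(Kk)}.$$

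This is at most $n/2$ when $\ln K\le g(B/8-\ln2)$. For small $\varepsilon$, that condition holds for all $K\le k^{c_0/\varepsilon^2}$, with an absolute constant $c_0>0$.

For some $z$, the method's cost is therefore at least

$$\frac n2-\frac{an}4\ \ge\ \mathrm{OPT}_k+\frac{\varepsilon n}2\ \ge\ (1+\varepsilon)\,\mathrm{OPT}_k.\qquad∎$$
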